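# Controlled Markov chains with an expected-cost constraint that no computable strategy can meet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled systems of finitely many queues whose arrival and service rates are strictly positive rationals, depending only on the action and on which queues are empty. We construct such a system with three actions and a polynomial cost that penalizes instability. Some stable stationary strategy has finite expected long-run average cost, but this cost is infinite for every computable strategy, even a randomized and history-dependent one. The construction also shows that positive recurrence is undecidable for uncontrolled systems of this class. In contrast, for computable costs that penalize instability, one algorithm meets any feasible rational bounds in the almost sure sense.

**Keywords.** Controlled Markov chains; ergodic control; control under constraints; computable strategy; random walks in an orthant; undecidability.

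## 1. Introduction

Borkar (1990) treated ergodic control of a countable Markov chain under $m$ ergodic constraints, allowing some strategies to be unstable. Assuming that the costs penalize instability, he obtained an optimal stable stationary strategy that randomizes in at most $m$ states, as Ross (1989) had done for finite chains. [For later developments see Borkar (1994), Altman (1999) and Yu (2019).] The proof rests on compactness and Choquet's theorem and does not say how to find the strategy. We show that this cannot be remedied. There is a system of queues, given by a finite table of positive rates, to which Borkar's theorem applies, and in which no computable strategy keeps the expected average of the constrained cost finite.

The question matters because the theory is meant for the design of controllers for computer and communication networks. Its usual numerical companions are truncation (Sennott 1999), policy iteration (Meyn 1997) and value iteration (Arapostathis & Borkar 2019). In our example no such procedure, however long it runs, can output a program for a feasible strategy. Relaxing the bound by any finite amount does not help.

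The closest earlier results are the following. Papadimitriou & Tsitsiklis (1999) proved that optimal control of certain closed, hence finite, networks is EXP-complete. Gamarnik (2002) proved that stability of homogeneous random walks in an orthant is undecidable, by embedding a counter machine in a walk with deterministic transitions. Gamarnik & Katz (2009) obtained a similar result for multiclass networks with deterministic interarrival and service times. These embeddings depend on exact counting. In the walks studied here, every queue can gain a customer, and every nonempty queue can lose one, at every step. Classifying such walks is a central problem in Fayolle et al (1995). We show as a by-product that their positive recurrence is undecidable. We know of no earlier proof of this for walks with all rates positive.

Several ingredients are borrowed. Computation by piecewise constant vector fields appears in Asarin et al (1995), and the coding of stacks by real numbers in Siegelmann & Sontag (1995). Chemical computing uses differences of two populations as signed quantities (Oishi & Klavins 2011) and growing populations to make error probabilities summable (Soloveichik et al 2008). Blondel et al (2001) reduce the mortality of Turing machines to a stability question. The majority argument in lemma 4.2 is of a kind used by Jockusch & Soare (1972). Our contribution is a machine that tolerates noise in every coordinate, recovers from every state, and tosses coins that the controller cannot appreciably bias.

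Some limits of the results should be noted. The negative theorem concerns expected averages, which for stable stationary strategies equal the steady-state averages of Borkar (1990). It does not extend to almost sure averages under history-dependent strategies, as theorem 4.3 shows. It asserts infinite cost, not instability. The number of queues is large, the rates are tuned exactly, and arrival rates as well as service rates depend on which queues are empty.

The model is set out in §2. We build the machine in §3 and prove the three theorems in §4.

## 2. Notation and problem description

Let $S=\{0,1,2,\dots\}^d$, with unit vectors $e_i$. For $x\in S$ write $|x|=\sum x_i$ and $\operatorname{supp}x=\{i:x_i>0\}$. A *network* consists of a dimension $d$, a finite action set $D$, and strictly positive rationals $\lambda_i(B,u)$, $\mu_i(B,u)$ for $1\le i\le d$, $B\subset\{1,\dots,d\}$, $u\in D$. Fix an integer $\Gamma$ exceeding $\sum_i(\lambda_i+\mu_i)$ for all $B,u$. The transition probabilities are

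$$p(x,x+e_i,u)=\frac{\lambda_i(\operatorname{supp}x,u)}{\Gamma},\qquad p(x,x-e_i,u)=\frac{\mu_i(\operatorname{supp}x,u)}{\Gamma}\quad(x_i>0),\tag{1}$$

with the remaining probability assigned to staying at $x$. States and actions are denoted by $X_t,U_t$, $t\ge0$.

A *strategy* $\sigma$ assigns a probability vector on $D$ to each finite history. It is *computable* if an algorithm, given a history and a tolerance, returns this vector within the tolerance. A function is *computable from* $\sigma$ if it is computed by an algorithm that may request such approximations. For a cost $k\ge0$ put

$$J(k,\sigma,x)=\limsup_{n\to\infty}\frac1nE_x^\sigma\sum_{t<n}k(X_t,U_t).$$

A strategy that uses only the current state is a stationary randomized strategy (SRS). It is *stable* (an SSRS) if the resulting chain is positive recurrent. Then $J(k,\sigma,x)=\int k\,d\hat\pi$, where the ergodic occupation measure $\hat\pi$ is the stationary law of $(X_t,U_t)$.

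By (1), a given nearest-neighbour path is followed with a probability bounded away from zero over all strategies. So $S$ is one communicating class under every SRS. Also, every state has finitely many neighbours. Hence the standing assumptions of Borkar (1990) on the chain hold.

His problem is to minimize $\int k_0\,d\hat\pi$ over the SSRS satisfying

$$\int k_i\,d\hat\pi\le\alpha_i,\qquad1\le i\le m.\tag{2}$$

Suppose that (2) is feasible, that the infimum $\alpha_0$ is finite, and that

$$\liminf_{|x|\to\infty}\min_uk_i(x,u)>\alpha_i,\qquad0\le i\le m.\tag{3}$$

His theorem then gives an optimal SSRS randomized in at most $m$ states. We ask whether some computable strategy at least satisfies $J(k_i,\sigma,x)\le\alpha_i$ for $1\le i\le m$.

Two facts from computability theory are needed. Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions from the nonnegative integers to $\{-1,1\}$. A total $\{-1,1\}$-valued function $f$ is *diagonally noncomputable* (DNC) if $f(e)\ne\varphi_e(e)$ whenever the latter is defined. Such functions exist. None is computable, since $f=\varphi_e$ fails at $e$.

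A Turing machine is *mortal* if it halts from every internal state and every content of its two-sided infinite tape. Hooper (1966) proved that mortality is undecidable. By compactness, a mortal machine halts within a number of steps that does not depend on the initial configuration.

Below, $C$ and the constants in $O(\cdot)$ may change from line to line. They depend on the network and on parameters declared fixed, but not on the strategy or the initial state. We write $z^\pm=\max(\pm z,0)$.

## 3. Preliminaries

We first make queues follow prescribed velocities. Group the queues in pairs, and call the difference $z=x_i-x_j$ of a pair $(i,j)$ a *variable*. Let $\psi(x)$ be the sum of $\min(x_i,x_j)$ over all pairs, so that $|x|=\sum|z|+2\psi(x)$. Call $x$ *clean* if $\psi(x)=0$. At a clean state, $\operatorname{supp}x$ determines the sign ($-1$, $0$ or $1$) of every variable.

A *table* gives each variable $z$ a rational velocity $v_z$, depending on all these signs and on the action. Put $w=v_z$ at clean states and $w=0$ elsewhere. Give the pair of $z$ the rates

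$$\lambda_i=1+w^++I\{x_i>0\},\quad\lambda_j=1+w^-+I\{x_j>0\},\quad\mu_i=\mu_j=1+d\,I\{x_ix_j>0\}.\tag{4}$$

This defines a network. For an interval of steps, let $\int g$ be $\Gamma^{-1}$ times the sum of $g(X_t,U_t)$ over those steps taken from clean states. Call $\int1$ the *length* of the interval, and let $\Delta$ denote an increment over it.

**Lemma 3.1.** *Fix an integer $\kappa\ge1$. There is an integer $C$ with the following property. Let $n$ be large, $|X_0|\le\kappa n$ and $\eta=n^{2/3}$. Under any strategy, with probability at least $1-\exp(-n^{1/4})$, the first $Cn$ steps have length at least $\kappa n$, satisfy $\psi\le2\eta+1$ from the first clean state on, and satisfy on every subinterval, for every variable $z$,*

$$\Big|\Delta z-\int v_z\Big|\le2\eta,\tag{5}$$

$$\Delta z^\pm\ge\int\big(\pm v_zI\{\pm z>0\}+I\{z=0\}\big)-2\eta.\tag{6}$$

*Proof.* By the drift of a function we mean $\Gamma$ times its expected one-step increment. By (4), $x_i$ has drift $1+w^+-d\,I\{x_ix_j>0\}$, and $x_j$ has the same drift with $w^-$ in place of $w^+$. Thus $z$ has drift $w$. It moves by unit steps and leaves $0$ in each direction at rate at least 1. So $z^\pm$ has drift at least $\pm wI\{\pm z>0\}+I\{z=0\}$.

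The drift of a minimum is at most that of a queue attaining it. Hence $\psi$ has drift at most $d/2-d\le-1$ at states that are not clean, and at most some integer $C_1$ at clean ones. Take $C=\Gamma((C_1+2)\kappa+1)$.

The martingale parts of $z,z^\pm,\psi$ have increments bounded by 2. By Azuma's inequality they all stay within $\eta$ of zero for $Cn$ steps, with the stated probability. This gives (5) and (6). The bound on $\psi$ follows by looking back to the last clean state. Finally, the length $T$ of the first $Cn$ steps satisfies
$$0\le\kappa n+C_1T-(Cn/\Gamma-T)+\eta,$$
whence $T\ge\kappa n$. QED

Call the event of this lemma the *good event*. It has two consequences on an interval of length $T$ at whose beginning $z=z_0$.

*Attraction.* If $v_z=-b\operatorname{sgn}z$ with $b>0$ constant, then $z$ ends at
$$(\operatorname{sgn}z_0)(|z_0|-bT)^++O(\eta).\tag{7}$$
Moreover, $z$ vanishes somewhere in the interval if $bT>|z_0|+2\eta$. To see this, apply (5) to the whole interval if $z$ has no zero, and otherwise before its first zero and after its last.

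*Repulsion.* If $v_z=\operatorname{sgn}z$, adding the two inequalities (6) gives
$$\Delta|z|\ge T-4\eta.\tag{8}$$
This holds on subintervals too, so $z$ keeps its sign if $|z_0|>4\eta$. Note that (8) holds even for $z_0=0$: a repelled variable always acquires a definite sign.

Next we describe the machines to be simulated. A *machine* has finitely many control states, each marked *up* or *down*, and two stacks over an alphabet $\{0,\dots,A-1\}$. The symbol 0 is a bottom marker and is never popped. At each step the machine reads its control state, the two top symbols, an input $(\iota_1,\iota_2)\in\{-1,1\}^2$ and a coin word $\xi\in\{-1,1\}^\nu$. It then chooses a new control state and, for each stack, one of four operations: leave, push, pop, or reset to the bare marker.

Put $K=4A$. The empty word has code 0. A symbol $s$ on top of a word with code $r$ has code $(4s+r)/K$. The four operations change a code $r$ into

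$$r'=r,\qquad r'=(4s+r)/K,\qquad r'=Kr-4s,\qquad r'=0,\tag{9}$$

where $s$ is the symbol pushed or popped. Call the numbers $(4s-2)/K$, $1\le s<A$, *thresholds*. For every $r\in[-1,1]$, the number $(4s+r)/K$ lies in $[-1,1]$, exceeds exactly $s$ thresholds, and is at distance at least $1/K$ from all of them.

Fix an integer $G\ge2(2K)^5$. The *factor* of a control state is $G$ if it is up and $1/2$ if it is down. The network of the machine has these variables:

- a *clock* $(y_1,y_2)$;
- for each stack, a *register* $a_i$ and a copy $a_i'$;
- *latches* $c$, each with a copy $c'$: enough to encode the control state, one for each stack and threshold, and two for the input;
- $\nu$ *coins*.

The signs of the latches and coins, with 0 counted as $+1$, give a *reading* of everything the machine reads. Every sign pattern of the state latches is assigned to some control state. A top symbol is read as the number of positive threshold latches of its stack.

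The reading determines a transition of the machine. Let $\gamma$ be the factor of the new control state, and let $r_1',r_2'$ be the resulting affine functions (9) of $r=(r_1,r_2)$. Attach an affine form $\ell(r)$ to each copy:

- for $a_i'$, take $\gamma r_i'$;
- for a threshold latch, take $r_i'$ minus the threshold;
- for a state latch, take the constant $\pm1$ that encodes the new control state;
- for the first input latch, take the current action $u\in D\subset\{-1,0,1\}$;
- for the second input latch, take $1$ if $u=0$ and $-1$ otherwise.

Let $L\ge1$ be an integer bounding all these forms in absolute value on $[-1,1]^2$, and put $V=30L$.

The clock has four *phases*:
$$\text{I}:y_1>0,\ y_2\ge0;\quad\text{II}:y_1\le0,\ y_2>0;\quad\text{III}:y_1<0,\ y_2\le0;\quad\text{IV}:y_1\ge0,\ y_2<0.$$
All velocities are zero when $y_1=y_2=0$. Otherwise they are as follows, where $\bar\gamma$ is the factor of the control state currently read and $\operatorname{sgn}a=(\operatorname{sgn}a_1,\operatorname{sgn}a_2)$.

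| Variable | I | II | III | IV |
|---|---|---|---|---|
| $(y_1,y_2)$ | $(-1,1)$ | $(-1,-1)$ | $(1,-1)$ | $(\bar\gamma,1)$ |
| $a_i$ | $-\operatorname{sgn}a_i$ | $-V\operatorname{sgn}a_i$ | $2L\operatorname{sgn}a_i'$ | $0$ |
| $a_i'$ | $\ell(\operatorname{sgn}a)$ | $0$ | $-2L\operatorname{sgn}a_i'$ | $-V\operatorname{sgn}a_i'$ |
| $c$ | $0$ | $-V\operatorname{sgn}c$ | $\operatorname{sgn}c'$ | $0$ |
| $c'$ | $\ell(\operatorname{sgn}a)$ | $\operatorname{sgn}c'$ | $0$ | $-V\operatorname{sgn}c'$ |
| coin $z$ | $0$ | $-V\operatorname{sgn}z$ | $\operatorname{sgn}z$ | $0$ |

Each variable outside the clock has a *clearing phase*, II or IV, in which it is attracted at speed $V$. In the other phases its speed is at most $2L$.

In phases I and III call $y_1$ the *falling* coordinate and $y_2$ the *rising* one. In II and IV exchange these roles. A *leg* begins at any step at which the clock is in some phase, and ends when the falling coordinate of that phase first vanishes.

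**Lemma 3.2.** *On the good event, and within its time window, a leg whose falling coordinate begins at absolute value $b$ has length $b+O(\eta)$. Apart from an initial stretch of length $O(\eta)$, it is spent in the phase in which it began. The rising coordinate, measured in the direction in which that phase drives it, stays at least $-2\eta$.*

*Proof.* While the falling coordinate keeps its sign, the clock is in the initial phase or the one cyclically preceding it. Both drive the rising coordinate in the same direction, at speed at least $1/2$. Measured in that direction, it begins nonnegative. By (5) it stays at least $-2\eta$ and is positive once the length exceeds $4\eta$. From then on the phase is the initial one, and the falling coordinate is driven to zero at unit speed. Apply (5) again. QED

A *start state of scale $N$* has $(y_1,y_2)=(N,0)$ with $N>0$, has $\psi\le N^{3/4}$, and has all other variables bounded in absolute value by $19LN$. Thus $N\le|x|\le CN$. It is *regular* if, in absolute value, all copies are at most $N^{3/4}$ and all latches and coins are at least $N/(2G)$.

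A *cycle* from a start state consists of four consecutive legs. It is cut off after $C_*N$ steps, for an integer $C_*$ fixed in the next proof. It is *successful* if it is completed, has $|X_t|\ge N/3$ throughout, and ends in a regular state of scale $N'\in[N/3,2GN]$.

If the initial state is regular, success requires three more things. Put $\varepsilon=N^{-1/5}$, and let $r_i$ be the initial $a_i/N$ truncated to $[-1,1]$. Let the transition, and with it $\gamma$, $r_i'$ and the forms, be those of the initial reading.

1. The final reading shows the new control state, $|N'/(\gamma N)-1|\le\varepsilon$, and the final registers satisfy $|a_i/N'-r_i'|\le\varepsilon$.
2. Each threshold latch with $|\ell(r)|>\varepsilon$ ends with the sign of $\ell(r)$.
3. The final input has $\iota_2=-1$ if action 0 was not used, and $\iota_2=1$ if only action 0 was used. It has $\iota_1=u$ if a single action $u\ne0$ was used throughout.

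**Lemma 3.3.** *For large $N$ and any strategy, a cycle from a start state of scale $N$ succeeds with probability at least $1-\exp(-N^{1/4})$. For each $\xi$, the probability that it succeeds and ends with coin word $\xi$ is within $2\exp(-N^{1/4})$ of $2^{-\nu}$.*

*Proof.* Apply lemma 3.1 with $n=N$ and with $\kappa\ge5$ so large that $|x|\le\kappa N$ at start states. Let $C_*$ be its constant, and work on the good event.

By lemma 3.2 and (5), the first three legs end within $O(\eta)$ of $(0,N)$, $(-N,0)$ and $(0,-N)$. All four legs have length $N+O(\eta)$. Their initial stretches change each variable by $O(\eta)$. A variable enters its clearing leg with absolute value at most $25LN+O(\eta)$, so by (7) it leaves that leg at $O(\eta)$.

After the second leg, the registers, latches and coins are therefore $O(\eta)$, while (8) gives $|c'|\ge N-O(\eta)$. In the third leg each $c'$ keeps its sign, so $c$ ends at $N\operatorname{sgn}c'+O(\eta)$. Each coin ends with absolute value $N+O(\eta)$ by (5) and (8), and $|a_i|\le2LN+O(\eta)$.

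The fourth leg changes these values by $O(\eta)$ and clears the copies. So $\bar\gamma$ is constant on it and $N'=\bar\gamma N+O(\eta)$. The final state is regular, and $|y_1|+|y_2|\ge N/2-O(\eta)$ throughout.

Now let the initial state be regular. The reading is then constant on the first leg. By (5) and (7), on that leg
$$\int\operatorname{sgn}a_i=-\Delta a_i+O(\eta)=Nr_i+O(\eta).$$
As the forms are affine, a copy whose form does not change during the leg ends it at $N\ell(r)+O(N^{3/4})$. If $|\ell(r)|>\varepsilon$, a latch copy keeps the sign of $\ell(r)$ through the second leg by (8), and passes it to its latch. In the third leg $a_i+a_i'$ has velocity zero and $a_i'$ is brought to $O(\eta)$. Hence $a_i$ ends at $\gamma Nr_i'+O(N^{3/4})$. This proves requirements 1–3.

It remains to treat the coins. Let $\theta_0$ be the first step at which the elapsed length reaches $1.1N$. Let $\theta_1$ be the first step from then on at which the clock is in neither II nor III. Cap both at $C_*N$.

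Between these times the transition probabilities do not depend on the action. They are also invariant under exchanging the two queues of any one coin. So reflecting a coin from its first zero in $[\theta_0,\theta_1]$ preserves the law of the state path up to $\theta_1$. Let $\Omega$ be the event that every coin has a zero in this interval and that none vanishes at $\theta_1$. Conditionally on $\Omega$, the signs of the coins at $\theta_1$ are uniform on $\{-1,1\}^\nu$.

On the good event, $\theta_1$ is the end of the third leg. Each coin is at most $19LN+O(\eta)$ in absolute value at $\theta_0$. It is then attracted at speed $30L$ over a length $0.9N-O(\eta)$, so it vanishes. Its sign at $\theta_1$ is its final sign. Thus the good event is contained in $\Omega$, and the estimate follows. QED

**Lemma 3.4.** *Let $n=|X_0|$ be large. Under any strategy, with probability at least $1-\exp(-n^{1/4})$, the chain reaches within $Cn$ steps either a start state or a state with $|x|\le n/2$.*

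*Proof.* Work on the good event with $\kappa=5(G+3)$. Consider an interval of length $T$. Let $T_1,\dots,T_4$ be the lengths spent in the four phases, and $T_0$ the length spent with the clock at zero. Apply (6) to $y_1^+,y_2^+,y_1^-,y_2^-$. With the right sides evaluated at the end of the interval,

$$T_0+\tfrac12T_4-T_1\le y_1^++2\eta,\qquad T_1-T_2\le y_2^++2\eta,$$
$$T_2-T_3\le y_1^-+2\eta,\qquad T_3-T_4\le y_2^-+2\eta.$$

Put $Y=|y_1|+|y_2|$ and $Z=Y+8\eta$. These inequalities give $T\le5T_4+4Z$ and $T\le6T_2+5Z$. Therefore

$$\min(T_2,T_4)\ge T/6-Z.\tag{10}$$

Let $z$ be a variable outside the clock, and consider a step at which the elapsed length is at least $n$. Take the interval back to the last zero of $z$, or back to time 0 if there is none. In either case $|z|\le T$ at its beginning. By (5) and (10), at its end

$$|z|\le3LT-V(T/6-Z)^++O(\eta)\le18LY+O(\eta).\tag{11}$$

Suppose that $|X_t|>n/2$ throughout. Then (11) and the bound on $\psi$ force $Y\ge n/C$ once the elapsed length reaches $n$. By lemma 3.2, each leg from then on ends in the next phase. So at most four legs bring the clock to the half-axis $y_2=0<y_1$.

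These legs fit in the time window. Indeed $Y\le(G+2)n+O(\eta)$ when they begin, and only the last of them can increase $Y$ by more than $O(\eta)$. By (11), the state reached is a start state. QED

Call a regular state *fresh* if $|a_i|/N\le1/(4K)$ for $i=1,2$ and both top symbols are read as 0. Fresh states exist at every scale, with any control state, input and coin word. A successful cycle from a regular state of large scale that resets both stacks ends in a fresh state.

**Lemma 3.5.** *(a) Start from a fresh state of sufficiently large scale $N$. Suppose that the first $j$ cycles succeed and that their new control states are all up. Then the scale $N_j$ after them lies in $[NG^j/2,\,2NG^j]$. The readings are those of the machine started with bare stacks and fed the successive inputs and coin words read.*

*(b) Fix $M$. In $M$ successful cycles from any regular state of sufficiently large scale, every symbol pushed during these cycles is read correctly whenever it is on top of its stack.*

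*Proof.* (a) Requirement 1 gives $N_j\ge N(G/2)^j$. Hence $\varepsilon_j=N_j^{-1/5}\le N^{-1/5}(2K)^{-j}$, and the bounds on $N_j$ follow.

Fix a stack. Let $h_j$ be its height, so that $1\le h_j\le j+1$. Let $\delta_j$ be the distance from its code to the truncated value of $a_i/N_j$. Suppose the readings have been correct so far. In each case of (9), the distance from $r'$ to the new code is at most $K^{h_j-h_{j+1}}\delta_j$. Truncation does not increase the distance to a code, so
$$K^{h_{j+1}}\delta_{j+1}\le K^{h_j}\delta_j+K^{j+2}\varepsilon_j.$$
Since $K\delta_0\le1/4$, we get $K^{h_j}\delta_j\le1/4+2K^2N^{-1/5}\le1/2$. Thus $r'$ is within $1/(2K)$ of the new code. By requirement 2 the new top symbol is read correctly, which completes the induction.

(b) A push acts on some $r\in[-1,1]$. Until the pushed symbol is removed, compare the register with the values that (9) would produce exactly from this $r$. Those values lie in $[-1,1]$ and identify their top symbols with margin $1/K$. Each cycle multiplies the error by at most $K$ and adds at most its own $\varepsilon$. All scales are at least $3^{-M}$ times the initial one. So for a large initial scale the error stays below $1/(2K)$, and requirement 2 applies. QED

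## 4. Proof of the main results

**Theorem 4.1.** *There is a network with $D=\{-1,0,1\}$ for which the cost*
$$k(x,u)=|x|+|x|^4I\{u=0\}$$
*has the following properties.*

*(a) Some SSRS satisfies $\int k\,d\hat\pi<\infty$.*

*(b) If $J(k,\sigma,x)<\infty$ for a strategy $\sigma$ and a state $x$, then a DNC function is computable from $\sigma$. In particular, $J(k,\sigma,x)=\infty$ for every computable $\sigma$ and every $x$.*

We specify the machine and then prove the two parts as separate lemmas.

A *checker* is a deterministic two-stack program that reads and stores bits $b_0,b_1,\dots$ and, between readings, dovetails the computations $\varphi_e(e)$. It enters a rejecting state if and only if $b_e=\varphi_e(e)$ for some $e$. We arrange that, unless it has rejected, it reads $b_e$ at a step number that is a computable function of $e$ alone. Two stacks suffice because they can hold the two halves of a Turing tape. To *restart* the checker is to restore its initial state and reset both stacks.

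A control state of our machine is a checker state together with a mark. At each step the machine applies the first of these rules that fits.

- (R1) If $\iota_2=1$, restart and mark up.
- (R2) If the checker has rejected, remain so and mark up.
- (R3) If all coins are positive, make one step of the checker, using $\iota_1$ if it needs a bit, and mark up.
- (R4) Otherwise restart and mark down.

Take $G=2(2K)^5$ and choose $\nu$ with $8G^2\le2^\nu<16G^2$. With $\rho=2^{-\nu-1}$, we then have

$$2^{-\nu}G^2\le1/8,\qquad\rho G^3>1.\tag{12}$$

The first inequality makes the holding cost affordable as long as the checker does not reject. The second prevents the controller from relying on action 0 to escape rejection.

**Lemma 4.1.** *The network of this machine satisfies theorem 4.1(a).*

*Proof.* Fix a DNC function $f$. We define a strategy in stages of two kinds. It begins with a recovery stage and stops at the first stage boundary lying in $F=\{|x|\le n_1\}$, where $n_1$ is large.

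A *recovery stage* from a state with $|x|=n$ uses action 0 until one of the outcomes of lemma 3.4 occurs. If then $|X_t|\le n/2$, a new recovery stage begins. Otherwise the chain is at a start state of scale between $n/C$ and $Cn$. Run three cycles with the constant actions $0,0,f(0)$. If they succeed, the first yields a regular state, the second sets $\iota_2=1$, and the third restarts the checker. The result is a fresh state with input $(f(0),-1)$, and a tracking stage follows.

A *tracking stage* is one cycle with the constant action $f(e)$. Here $b_e$ is the next bit that the checker will need after the transition of this cycle. If the cycle succeeds, another tracking stage follows.

Whenever a cycle fails, or the time limit of lemma 3.4 expires, the current stage ends and a recovery stage begins.

During tracking, $\iota_2=-1$. By lemma 3.5(a), applied from the latest restart, the checker is simulated correctly. It reads $f(0),f(1),\dots$ and so does not reject. Hence the factor $\gamma$ of the coming cycle is $G$ if all coins are positive and $1/2$ otherwise.

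Assign the potential $B_1n^5$ to the beginning of a recovery stage and $B_2(\gamma N)^2$ to the beginning of a tracking stage. A tracking stage costs at most $CN^2$. By lemma 3.3 and (12), for large $N$ the next factor $\gamma'$ and scale $N'$ satisfy
$$E[(\gamma'N')^2;\ \text{success}]\le\big(\tfrac18+\tfrac14+o(1)\big)(\gamma N)^2\le\tfrac12(\gamma N)^2.$$
Failure contributes at most $B_1(CN)^5\exp(-N^{1/4})$ to the expected next potential.

A recovery stage lasts at most $Cn$ steps, so it costs at most $Cn^5$. With probability tending to one, the next potential is at most $\max\{B_1(n/2)^5,\,CB_2n^2\}$. Otherwise it is at most $B_1(Cn)^5$.

Choose $B_1,B_2$ large and then $n_1$ large. Each stage now lowers the expected potential by at least its expected cost. Since $k\ge1$ away from the origin, the strategy stops in $F$ with finite expected time and cost.

From $F$, the origin is hit within $n_1$ steps with probability bounded below. If it is missed, the chain is in $\{|x|\le2n_1\}$ and we apply the strategy again. We thus obtain a strategy from the origin whose return time $\tau$ satisfies $E\sum_{t<\tau}(1+k(X_t,U_t))<\infty$. Put
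$$\hat\pi(x,u)=\frac1{E\tau}E\sum_{t<\tau}I\{X_t=x,\ U_t=u\}.$$
As $X_\tau=X_0$, we have $\sum_{x,u}\hat\pi(x,u)p(x,x',u)=\hat\pi(\{x'\}\times D)$ for every $x'$. So the SRS obtained by disintegrating $\hat\pi$ has an invariant probability measure. It is therefore stable, with occupation measure $\hat\pi$, and $\int k\,d\hat\pi<\infty$. QED

**Lemma 4.2.** *The same network satisfies theorem 4.1(b).*

*Proof.* Take a fresh state of large scale $N$, with the checker in its initial state, $\iota_2=-1$ and all coins positive. Some finite history of positive probability leads to it. The continuation of $\sigma$ after this history has finite average cost and is computable from $\sigma$. So we may suppose that the chain starts there. Let $P$ be its law.

Define another law $Q$ cycle by cycle. Given the history so far, condition the next cycle on success. Unless the new control state of that cycle is rejecting, condition also on its ending with all coins positive. The new control state is known when the cycle begins. By lemma 3.3, each conditioning event has probability at least $\rho$.

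Under $Q$, rule (R4) never applies. By lemma 3.5(a), cycle $j=0,1,\dots$ has scale between $NG^j/2$ and $2NG^j$. It ends by a deterministic time $t_j=CNG^j$, and $|X_t|\ge NG^j/6$ during it.

First we show that, $Q$-a.s., action 0 is used only finitely often. Let $A_j$ be the event that it is used in cycle $j$. Since $P\ge\rho^{j+1}Q$ on histories of $j+1$ cycles,
$$\frac1{t_j}E\sum_{t<t_j}k(X_t,U_t)\ge\frac{\rho^{j+1}(NG^j/6)^4}{CNG^j}\,Q(A_j).$$
The left side is bounded in $j$. By (12), $\sum Q(A_j)<\infty$, and the Borel–Cantelli lemma applies.

Next let $R_j$ be the event that the checker is rejecting at the end of every cycle from $j$ on. Along $R_j$, all those cycles are conditioned on success only. Their failure probabilities are summable by lemma 3.3. Hence
$$P(|X_t|\to\infty)\ge\rho^jQ(R_j)\prod_{i\ge j}\Big(1-\exp\big(-(NG^i/2)^{1/4}\big)\Big),$$
and the product is positive. The left side is zero by Fatou's lemma, because $k\ge|x|$ and the average cost is finite. Thus $Q(R_j)=0$ for every $j$.

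By the first assertion and Lévy's zero-one law, there is a history $H$ of complete cycles, the last of them without action 0, such that $Q(H)>0$ and

$$Q(\text{action 0 is never used after }H\mid H)>3/4.\tag{13}$$

On the event in (13) the checker is never restarted again. A rejection would then be permanent, so almost surely none occurs. On this event the checker therefore makes one step per cycle, and its bits satisfy $b_e\ne\varphi_e(e)$ whenever the latter is defined.

For all sufficiently large $e$, the bit $b_e$ is the value of $\iota_1$ after a certain cycle $j_e$. The number $j_e$ is computable from $e$ and the fixed history $H$. Put
$$q_e=Q(\iota_1=1\text{ after cycle }j_e\mid H).$$
By (13), $\varphi_e(e)=1$ implies $q_e<1/4$, and $\varphi_e(e)=-1$ implies $q_e>3/4$.

The number $q_e$ is computable from $\sigma$. Indeed, only histories of at most $t_{j_e}$ steps are involved, success is decidable from the history, and all normalizing denominators are at least $\rho$. Compute $q_e$ within $1/8$. Put $f(e)=1$ if the estimate exceeds $1/2$, and $f(e)=-1$ otherwise. With finitely many initial values supplied by a table, $f$ is DNC. QED

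Theorem 4.1 is proved. Its meaning for the constrained problem is as follows.

**COROLLARY 4.1.** *In this network take $m=1$, $k_0(x,u)=|x|$ and $k_1=k$. For all sufficiently large $\alpha_1$, constraint (2) is strictly feasible and there is an optimal SSRS randomized in at most one state. Yet no computable strategy satisfies $J(k_1,\sigma,x)\le\alpha$ for any state $x$ and any finite $\alpha$.*

*Proof.* Both costs tend to infinity with $|x|$, and $k_0\le k_1$. Combine theorem 4.1 with Borkar's theorem as recalled in §2. QED

The lemmas of §3 also apply when there is no control.

**Theorem 4.2.** *No algorithm decides, given a network with a single action, whether it is positive recurrent. The dimension is part of the input.*

*Proof.* Given a Turing machine $\mathcal T$, build a machine as follows. Its control state holds the state of $\mathcal T$ and the scanned symbol. Its stacks hold the previously visited cells to the left and right of the head. To move, it pushes the symbol just written on one stack and pops the new scanned symbol from the other.

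If the latter stack shows the bottom marker, the machine resets that stack and takes the new symbol from the coin word. Choose $\nu$ so that every tape symbol is represented by some word. When $\mathcal T$ halts, the machine enters an absorbing down state. All other states are up. Take $D=\{1\}$ and $G=\max\{2(2K)^5,2^{\nu+2}\}$. The resulting network is computable from $\mathcal T$.

Suppose that $\mathcal T$ is mortal, so that it always halts within $M$ steps. Start from a state with $n=|x|$ large. By lemmas 3.4 and 3.3, with probability tending to one the chain reaches within $Cn$ steps either $\{|x|\le n/2\}$ or a regular state of scale between $n/C$ and $Cn$.

In the second case consider $M+1$ further successful cycles. By lemma 3.5(b), each cell revisited during them shows the symbol last written there. A cell visited for the first time shows some tape symbol. So these cycles follow a computation of $\mathcal T$ on some tape, and they reach the absorbing state.

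Each later successful cycle multiplies the scale by at most $2/3$. A number of them independent of $n$ therefore gives $|X_t|\le n/2$. All the scales involved are comparable to $n$, so all these cycles succeed with probability tending to one.

Stop on reaching $\{|x|\le n/2\}$ or at the first failure. This gives a stopping time $\theta\le Cn$ with $E|X_\theta|\le2n/3$ for large $n$. Hence $E[\theta+3C|X_\theta|]\le3Cn$. By iteration, a finite set is hit in finite expected time from every state. The chain is irreducible and each state has finitely many neighbours, so it is positive recurrent.

Now suppose that $\mathcal T$ runs forever from some configuration. Prescribe for each step a coin word that supplies the tape symbol of that configuration whenever a new cell is visited. Start from a fresh state of large scale $N$ with the corresponding control state and first coin word.

By lemmas 3.3 and 3.5(a), the first $j$ cycles succeed with the prescribed words with probability at least $2^{-(\nu+1)j}$. They avoid the origin, and the last of them takes at least $NG^{j-1}/2$ steps. Since $G\ge2^{\nu+2}$, the expected time to reach the origin is infinite.

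The network is thus positive recurrent exactly when $\mathcal T$ is mortal, and Hooper's theorem finishes the proof. QED

Finally, we show what can be computed under (3) alone. Here $\alpha_0$ is a prescribed bound like the others. If $k_0$ tends to infinity with $|x|$, it may be any rational at or above the optimal value.

**Theorem 4.3.** *There is an algorithm with the following property. Its input is a network, programs for nonnegative rational-valued costs $k_0,\dots,k_m$, and rationals $\alpha_0,\dots,\alpha_m$. Suppose that (3) holds and that some SSRS satisfies $\int k_i\,d\hat\pi\le\alpha_i$ for all $i$. Then the algorithm runs a strategy under which, from every initial state,*
$$\limsup_{n\to\infty}\frac1n\sum_{t<n}k_i(X_t,U_t)\le\alpha_i\quad\text{a.s.},\qquad0\le i\le m.$$

*Proof.* From any state, search for a finite plan that hits the origin with probability above $1/2$. One exists because an SSRS exists. Repeating such plans brings the chain to the origin almost surely. Call this *homing*.

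For an excursion from the origin with return time $\tau$, put
$$\omega=\sum_{t<\tau}\Big(1+\sum_ik_i(X_t,U_t)\Big),\qquad W_i=\sum_{t<\tau}\big(k_i(X_t,U_t)-\alpha_i\big).$$
For $j\ge1$, give each strategy the score
$$s_j=E\big[\min(\omega/j,1)^2\big]+\frac1j\sum_i\big(E[W_i;\ \omega\le j]\big)^+.$$
As $\tau\le\omega$, the score depends only on the first $j$ steps. It is a computable Lipschitz function of finitely many action probabilities, with a computable Lipschitz bound. A grid search therefore finds a $j$-step plan within $2^{-j}$ of the least score.

The algorithm first homes to the origin. In the $j$th excursion it uses the $j$th plan, followed by homing if the origin has not been reached.

We claim that the scores of these plans are summable. It suffices to check this for the scores of the feasible SSRS. Under it, $E\omega<\infty$ and $EW_i\le0$. The first terms are summable because $\sum_j\min(\omega/j,1)^2\le3\omega$.

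By (3) there is a finite set outside which $k_i\ge\alpha_i$ for all $i$. Let $\zeta$ be the number of visits to it in an excursion. Then $W_i\ge-\alpha_i\zeta$, so $E[W_i;\ \omega\le j]\le\alpha_iE[\zeta;\ \omega>j]$. The second terms therefore sum to at most
$$\sum_i\alpha_iE[\zeta(1+\log\omega)].$$
This is finite by the Cauchy–Schwarz inequality, since $\zeta$ has a geometric tail. The claim follows.

Let $\omega^{(j)},W_i^{(j)}$ refer to the $j$th excursion of the algorithm. The excursions are independent. Summability of the scores gives $\omega^{(j)}/j\to0$ almost surely.

Put $\tilde W_i^{(j)}=W_i^{(j)}I\{\omega^{(j)}\le j\}$. Since $|W_i|\le(1+\alpha_i)\omega$, summability also gives
$$\sum_jj^{-2}\operatorname{Var}\tilde W_i^{(j)}<\infty,\qquad\sum_jj^{-1}\big(E\tilde W_i^{(j)}\big)^+<\infty.$$
Almost surely $\tilde W_i^{(j)}=W_i^{(j)}$ for all large $j$. Kolmogorov's strong law and Kronecker's lemma then yield
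$$\limsup_{l\to\infty}\frac1l\sum_{j\le l}W_i^{(j)}\le0\quad\text{a.s.}$$

If $l$ excursions are complete at time $n$, then $l\le n$. The incomplete excursion adds at most $\omega^{(l+1)}=o(l)$ to $\sum_{t<n}(k_i-\alpha_i)$, and the initial homing adds a finite amount. This proves the theorem. QED
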